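# Gradient Flows of Multi-Channel Linear Convolutional Networks Need Exponentially Many State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a linear network is known to induce a Riemannian gradient flow on function space if the network is fully connected and balanced, or convolutional with one channel. We determine how far this is from being true for convolutional networks with several channels. We allow any smooth ODE with auxiliary variables, chosen with full knowledge of the initialization, and ask how many variables it needs to reproduce training. Suppose the depth is at least three, every filter has at least three taps, and every hidden layer has at least two channels. Then, for almost every balanced initialization, the answer is exactly the dimension of a tensor train manifold, whatever the strides. For wide networks it is the product of the filter sizes. Thus $H$ layers of $3\times3$ filters need $9^H$ variables, although at stride one the end-to-end filter has only $(2H+1)^2$ entries. The lower bound also holds for almost every unbalanced initialization.

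## 1 INTRODUCTION

A neural network is trained in parameter space, but the object of interest is its function. For linear networks, the evolution of the function can sometimes be described without the parameters. If the network is fully connected and the initialization is balanced, the product of the weight matrices follows a Riemannian gradient flow (Arora et al., 2018; Bah et al., 2022). Achour, Kohn and Rauhut (2026) found such a description for linear convolutional networks without assuming balancedness. They express the neural tangent kernel (NTK) through the end-to-end filter and the conserved quantities. Their networks have one channel per layer.

A convolution with **several channels** combines the two architectures. One might therefore hope that its dynamics also close on function space, at least for balanced initialization, or after adding a few variables such as the entries of the NTK. In this paper, we compute exactly how many variables are required. The end-to-end filter is a linear image of a tensor with one index per layer. We show that an exact description of training needs as many variables as that tensor has degrees of freedom, even though the loss may see only an exponentially small part of it.

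### 1.1 Gradient flow for multi-channel linear convolutional networks

Consider $H$ convolutions on $D$-dimensional signals. Layer $l$ maps $c_{l-1}$ channels to $c_l$ channels. It has $k_l$ taps (nine for a $3\times 3$ filter), each carrying a $c_l\times c_{l-1}$ matrix. We identify the layer with the matrix polynomial in $D$ variables that has these coefficients, with exponents dilated by the strides of the earlier layers. Composition is then multiplication of polynomials (Kohn et al., 2022; Achour et al., 2026).

We normalize the notation as follows. Multiply the first layer on the right by $(1,\xi,\dots,\xi^{c_0-1})^\top$ and the last layer on the left by $(1,\eta,\dots,\eta^{c_H-1})$. Then substitute rapidly growing powers of one variable $x$ for all $D+2$ variables. This only relabels the coordinates of the parameters and of the end-to-end filter. Put

$$n_1=c_0k_1,\qquad n_H=c_Hk_H,\qquad n_l=k_l\ \text{ otherwise}.$$

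After the normalization there is one input and one output channel, and the end-to-end filter is

$$\mu(\theta)=W_H(x)\cdots W_1(x),\qquad W_l(x)=\sum_{e\in E_l}W_{l,e}\,x^e, \tag{1}$$

where $0\in E_l\subset\mathbb Z_{\ge0}$ and $|E_l|=n_l$. Our results hold for all such sets $E_l$, hence for all $D$ and all strides.

Let $\Theta$ be the Euclidean space of parameters $\theta=(W_{l,e})$. Let $\mathcal V$ be the span of the monomials occurring in (1), taken as an orthonormal basis. The function space is $\mathcal M=\mu(\Theta)\subseteq\mathcal V$. For a smooth loss $\ell:\mathcal V\to\mathbb R$, gradient flow satisfies

$$\dot\theta=-\nabla(\ell\circ\mu)(\theta),\qquad \tfrac{d}{dt}\mu(\theta)=-K_\theta\nabla\ell(\mu(\theta)), \tag{2}$$

where $K_\theta=d_\theta\mu\,(d_\theta\mu)^\top$ is the NTK.

The group $G=\prod_{l=1}^{H-1}\mathrm{GL}_{c_l}$ acts by $W_{l,e}\mapsto g_lW_{l,e}g_{l-1}^{-1}$, with $g_0=g_H=1$, and preserves $\mu$. We write $\mathrm O$ for its orthogonal subgroup and $S\cdot\theta$ for the action of its Lie algebra. Define

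$$\Delta_l=\sum_eW_{l+1,e}^\top W_{l+1,e}-\sum_eW_{l,e}W_{l,e}^\top,\qquad l=1,\dots,H-1. \tag{3}$$

For a tuple $S$ of symmetric matrices, the operator $\theta\mapsto S\cdot\theta$ is symmetric, and

$$\langle S,\Delta(\theta)\rangle=-\langle S\cdot\theta,\theta\rangle,\qquad \nabla\langle S,\Delta\rangle(\theta)=-2\,S\cdot\theta. \tag{4}$$

Since $S\cdot\theta\in\ker d_\theta\mu$, gradient flow conserves $\Delta$. We call $\theta$ *balanced* if $\Delta(\theta)=0$.

**Definition 1.** Fix an initialization $\theta_0$. Consider a smooth manifold $\mathcal N$, a point $\zeta_0\in\mathcal N$ and a smooth map $\nu:\mathcal N\to\mathcal V$.

- A *realization* consists of these and of smooth vector fields $Z_\lambda$ on $\mathcal N$ that depend linearly on $\lambda\in\mathcal V$. For every smooth loss $\ell$, the solution of
$$\dot\zeta=-Z_{\nabla\ell(\nu(\zeta))}(\zeta),\qquad\zeta(0)=\zeta_0, \tag{5}$$
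must satisfy $\nu(\zeta(t))=\mu(\theta(t))$ for all small $t\ge0$.
- A *batch realization* has instead one smooth vector field $Z_{\mathcal D}$ for each finite data set $\mathcal D$, with arbitrary dependence on $\mathcal D$. Following $Z_{\mathcal D_1},\dots,Z_{\mathcal D_p}$ from $\zeta_0$ for small times $t_1,\dots,t_p\ge0$, and applying $\nu$, must give the same filter as training with the square loss on these data sets for these times.

The *state dimension* $\operatorname{sd}(\theta_0)$ is the least dimension of a realization.

A Riemannian gradient flow of $\ell\circ\nu$ has the form (5). All ingredients may depend on $\theta_0$, so conserved quantities, known or unknown, cost nothing. Our bounds on the state dimension hold for batch realizations as well.

### 1.2 Main contributions

Assume that $H\ge3$, that all $n_l\ge3$, and that all hidden widths are at least two. Our results are the following.

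- For almost every balanced initialization, the state dimension equals the dimension $d(r)$ of the manifold of tensor trains whose ranks $r$ are the largest allowed by the widths (Theorem 4).
  - This number does not depend on the strides or on the shapes of the filters.
  - It is attained by a Riemannian gradient flow (Proposition 3).
- For wide networks, the state dimension is $n_1\cdots n_H$. The same number is a lower bound for almost every unbalanced initialization (Corollary 5).
- For wide networks with $3\times3$ filters and stride one, the hierarchy of higher-order NTKs cannot close below order $\Omega(H/\log H)$ (Corollary 6).

For example, take five layers of $3\times3$ filters with stride one, 81 hidden channels, and one input and output channel. The end-to-end filter has 121 entries. Its training dynamics need 59,049 variables.

| Linear network | Initialization | Generic state dimension |
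|---|---|---|
| fully connected | balanced | $\dim\mathcal M$ (Bah et al., 2022) |
| convolutional, one channel | any $\Delta$ | $\dim\mathcal M$ (Achour et al., 2026) |
| convolutional, several channels | balanced | $d(r)$ |
| convolutional, wide | balanced | $n_1\cdots n_H$ |
| convolutional, wide | unconstrained | at least $n_1\cdots n_H$ |

*Table 1: The last three rows are proved here, under the assumptions above.*

*Remark 2.* The state dimension is a local notion, and we quote Achour et al. (2026) in that sense. Their global statement for $D\ge2$ needs a proviso when interchangeable layers have different norms. For generic unit filters $p,p'$ of equal format at stride one, the parameters $(2p,p')$ and $(2p',p)$ have the same function and the same $\Delta$. Yet the corner entries of their NTKs are $4p_0^2+p_0'^2$ and $4p_0'^2+p_0^2$. This finite ambiguity does not affect Table 1.

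### 1.3 Relation to previous works

**Closure on function space.** Kohn et al. (2022) describe the local metric for one-channel networks of stride one, and Achour et al. (2026) treat strides and higher-dimensional signals. Marcotte et al. (2026) show that a relaxed form of balancedness gives closure for fully connected networks, and that it is necessary in certain two-layer cases. Tao (2026) classifies closure for wide two-layer factorizations, quantifying over all losses as we do. These works ask whether a prescribed set of variables suffices. We minimize over all choices of variables. To our knowledge, no lower bound of this kind was known for deep convolutional networks.

**Lie algebras of gradient fields.** Marcotte et al. (2023) count conservation laws through the Lie algebra generated by the gradient fields. Yi and You (2026) determine its span for deep fully connected linear networks at generic weights, and also consider which directions future training can detect. Balanced parameters are not generic, and we must find directions that training can both reach and detect. The invariant that counts these is the Lie rank from realization theory (Hermann and Krener, 1977; Fliess, 1983).

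**Tensor trains and balancedness.** Tensor decompositions were linked to convolutional architectures by Cohen et al. (2016). We use the geometry of tensor trains due to Holtz et al. (2012) and Uschmajew and Vandereycken (2013). Balancedness is the minimal-norm condition of Kempf and Ness (1979), applied to tensor networks by Acuaviva et al. (2023) and Furman et al. (2026). Our upper bound follows readily from these ideas. The matching lower bound is the main contribution.

**Tools in the proof.** Passing to leading terms is in the spirit of nilpotent approximation (Hermes, 1991). The bracket identities in Lemma 11 are instances of the necklace bracket on quivers (Ginzburg, 2001; Bocklandt and Le Bruyn, 2002). We verify them directly.

## 2 BALANCED NETWORKS AND TENSOR TRAINS

Let $V_l=\mathbb R^{E_l}$, and define $T(\theta)\in V_1\otimes\dots\otimes V_H$ by

$$T(\theta)_{e_1,\dots,e_H}=W_{H,e_H}\cdots W_{1,e_1}.$$

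Then $\mu=\Pi\circ T$, where the linear map $\Pi$ adds up the entries with equal $e_1+\dots+e_H$.

The *rank* of a tensor is the tuple $r=(r_0,\dots,r_H)$, where $r_l$ is the rank of the matrix with row index $(e_1,\dots,e_l)$ and column index $(e_{l+1},\dots,e_H)$. Let $\mathcal T_r$ be the set of tensors of rank $r$. We call $r$ *admissible* if $r_0=r_H=1$, and $r_l\le n_lr_{l-1}$ and $r_{l-1}\le n_lr_l$ for all $l$.

The two *unfoldings* of layer $l$ are obtained by placing the matrices $W_{l,e}$ side by side or on top of each other. We call $\theta$ *minimal* if they have ranks $c_l$ and $c_{l-1}$, respectively, for every $l$.

We use the following known facts (Holtz et al., 2012; Uschmajew and Vandereycken, 2013). For admissible $r$, the set $\mathcal T_r$ is a nonempty embedded manifold of dimension

$$d(r)=\sum_{l=1}^Hn_lr_{l-1}r_l-\sum_{l=1}^{H-1}r_l^2. \tag{6}$$

For widths $c=r$, the map $T$ is a surjective submersion from the set of minimal parameters onto $\mathcal T_r$. The group $G$ acts freely on that set, and its orbits are the fibers of $T$.

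**Proposition 3.** *Let $r$ be admissible with $r_l\le c_l$. Every tensor in $\mathcal T_r$ equals $T(\theta)$ for a balanced $\theta$, unique up to $\mathrm O$. There is a Riemannian metric on $\mathcal T_r$ such that, for every such initialization and every smooth $\ell$, the tensor $T(\theta(t))$ follows the Riemannian gradient flow of $\ell\circ\Pi$. In particular, there are realizations of both kinds of dimension $d(r)$.*

Proofs not given in the main text are in the Appendix. By "almost every balanced $\theta$ of rank $r$" we mean all balanced $\theta$ whose tensor lies in $\mathcal T_r$ outside a closed null set. Our main result says that Proposition 3 cannot be improved by a single variable.

**Theorem 4.** *Let $H\ge3$ and $n_1,\dots,n_H\ge3$. Let $r$ be admissible with $2\le r_l\le c_l$ for $0<l<H$. Then almost every balanced $\theta$ of rank $r$ satisfies*

$$\operatorname{sd}(\theta)=d(r).$$

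**Corollary 5.** *Under the assumptions of Theorem 4, the following hold.*

*a) Lebesgue-almost every $\theta\in\Theta$ has $\operatorname{sd}(\theta)\ge d(r)$.*

*b) If $c=r$, then every tuple of symmetric matrices equals $\Delta(\theta)$ for some $\theta$ with $\operatorname{sd}(\theta)\ge d(r)$.*

*c) Call the network wide if $c_l\ge\min(n_1\cdots n_l,\;n_{l+1}\cdots n_H)$ for all $l$. In that case one can take $r_l$ equal to this minimum, and $d(r)=n_1\cdots n_H$.*

Some assumption on the width is needed for an exponential bound, since $\Theta$ itself is a realization. Theorem 4 is also informative at fixed width. If all $n_l=n$ and all hidden widths equal $c\ge2$, the largest rank is $r_l=\min(n^l,c,n^{H-l})$. Then $d(r)/\dim\Theta\to1-1/n$ as $H\to\infty$.

For $\lambda\in\mathcal V$, put $f_\lambda=\langle\lambda,\mu\rangle$ and $X_\lambda=\nabla f_\lambda$. The neural tangent hierarchy of Huang and Yau (2020) consists of the tensors

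$$K^{(p)}(\lambda_1,\dots,\lambda_p)=X_{\lambda_p}\cdots X_{\lambda_2}f_{\lambda_1}.$$

Here $K^{(1)}=\mu$, and $K^{(2)}$ is the NTK. The hierarchy *closes at order $p$* if $K^{(p+1)}$ is one smooth function of $K^{(1)},\dots,K^{(p)}$ along all gradient flows from $\theta_0$, for small times. Parameter independence of the NTK corresponds to $p=1$.

**Corollary 6.** *For a wide network as in Corollary 5 and almost every balanced initialization, closure at order $p$ requires $2(\dim\mathcal V)^p\ge n_1\cdots n_H$.*

The assumption $H\ge3$ in Theorem 4 cannot be dropped. See Example 17 in the Appendix.

## 3 THE LIE RANK

Let $\mathfrak g$ be the real Lie algebra generated by the fields $X_\lambda$. Let $\mathcal O$ be the linear span of the functions $X_{\lambda_1}\cdots X_{\lambda_p}f_\lambda$ with $p\ge0$. The *Lie rank* at $\theta$ is

$$\rho(\theta)=\operatorname{rank}\big((Yf)(\theta)\big)_{Y\in\mathfrak g,\ f\in\mathcal O}.$$

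The next statement adapts the elementary direction of the realization theorem of Fliess (1983) to training.

**Proposition 7.** *Every realization and every batch realization at $\theta_0$ has dimension at least $\rho(\theta_0)$.*

*Observation 8.*

a) The spaces $\mathfrak g$ and $\mathcal O$ are spanned by homogeneous polynomial fields and functions, and each $Yf$ is $\mathrm O$-invariant. Hence $\{\rho\ge d\}$ is Zariski open, and it is invariant under $\mathrm O$ and under nonzero scaling.

b) The Lie rank is constant along the flow $\Psi_t$ of any $X_\lambda$. Indeed, $(\Psi_t^*Y)(\theta)$ and $d_\theta(f\circ\Psi_t)$ are analytic in $t$. Their derivatives at $t=0$ are $(\operatorname{ad}_{X_\lambda}^jY)(\theta)$ and $d_\theta(X_\lambda^jf)$. So they remain in the finite-dimensional spaces $\mathfrak g(\theta)$ and $d_\theta\mathcal O$. This gives $\rho(\Psi_t\theta)\le\rho(\theta)$, and reversing time gives equality.

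## 4 NETWORKS WITH ONE DOMINANT CHANNEL

In this section the assumptions of Theorem 4 hold and $c=r$. For $x\in\mathbb R$, write $f_x(\theta)=\mu(\theta)(x)$ and $X_x=\nabla f_x$. These fields span the space of all $X_\lambda$.

The difficulty is that $X_x$ probes all layers at the *same* point $x$, whereas $T$ has an independent index in each layer. We therefore work near networks with one channel. There, a common root $x$ of the filters in layers $l-1$ and $l+1$ isolates layer $l$ at the point $x$. Training can move the roots while leaving the weights between the weak channels unchanged to first order. In this way different layers can be probed at different points.

### 4.1 Slices and leading terms

Split off the first channel of each hidden layer:

$$W_{l,e}=\begin{pmatrix}w_{l,e}&b_{l,e}^\top\\a_{l,e}&C_{l,e}\end{pmatrix}.$$

The blocks $b_1,C_1,a_H,C_H$ are empty. Write $\theta=(w,y)$, where $y=(a,b,C)$ ranges over a Euclidean space $\mathcal Y$. For $\alpha\in V_l$, put $a_l[\alpha]=\sum_e\alpha_ea_{l,e}$, and similarly for $b_l$ and $C_l$. We view elements of $V_l$ as polynomials, so that $w_l(x)=\langle w_l,\phi_l(x)\rangle$ with $\phi_l(x)=(x^e)_{e\in E_l}$.

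The nonzero balanced one-channel networks form the manifold

$$B=\{(w,0):\|w_1\|=\dots=\|w_H\|>0\},\qquad m:=\dim B=\sum_ln_l-(H-1).$$

A *sign flip* is the element of $\mathrm O$ that negates all channels but the first in one hidden layer. The common fixed set of the sign flips is $\{y=0\}$. As $\Delta$ is conserved, all fields in $\mathfrak g$ are therefore tangent to $B$.

**Lemma 9.** *There is a point $w^*\in B$ with $\rho(w^*)=m$ whose filters have unit norm, are pairwise non-proportional, and all vanish at $x=0$.*

We have $(\Delta_l)_{11}=\|w_{l+1}\|^2-\|w_l\|^2+O(|y|^2)$. So near $w^*$ the equations $(\Delta_l)_{11}=0$ define an analytic manifold $\Sigma$ of dimension $m+\dim\mathcal Y$, to which $\mathfrak g$ is tangent.

Choose $\Xi_1,\dots,\Xi_m\in\mathfrak g$ and $h_1,\dots,h_m\in\mathcal O$ with $\det(\Xi_ih_j)(w^*)\ne0$. Then $(h,y)$ are coordinates on $\Sigma$ near $w^*$. Shrink $\Sigma$ to a product of two balls in these coordinates, on which the determinant is nonzero and $w_l\ne\pm w_{l+1}$ for all $l$. Put $B^*=B\cap\Sigma$. The *slice* through $w\in B^*$ is $S_w=\{h=h(w)\}$, with coordinates $y$.

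Let $\mathcal A$ be the unital algebra of functions on $\Sigma$ generated by $\mathcal O$ and $1/\det(\Xi_ih_j)$. Let $\hat{\mathfrak g}$ be the $\mathcal A$-span of $\mathfrak g$. It is a Lie algebra that preserves $\mathcal A$. Any matrix $(Yf(\theta))$ with $Y\in\hat{\mathfrak g}$ and $f\in\mathcal A$ still has rank at most $\rho(\theta)$. The fields in $\hat{\mathfrak g}$ that annihilate all $h_j$ form a subalgebra $\mathfrak v$, and they are tangent to the slices.

We name the leading terms of these functions and fields.

- A homogeneous polynomial $F$ of degree $p$ on $\mathcal Y$ is *observable at $w$* if $f|_{S_w}=F+O(|y|^{p+1})$ for some $f\in\mathcal A$.
- A homogeneous polynomial vector field $P$ of degree $p$ on $\mathcal Y$ is *reachable at $w$* if $Y|_{S_w}=P+O(|y|^{p+1})$ for some $Y\in\mathfrak v$.

In each degree these form vector spaces. If $P,P'$ are reachable and $F$ is observable, then $[P,P']$ is reachable and $PF$ is observable.

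To compare different slices, we group the weights by *levels* $l=1,\dots,H-1$. Equip $U_l=V_l\oplus V_{l+1}$ with the bilinear form

$$q((\alpha,\beta),(\alpha',\beta'))=\langle\alpha,\alpha'\rangle-\langle\beta,\beta'\rangle.$$

Put $\omega_l=(w_l,w_{l+1})\in U_l$ and $z_l=(a_l,b_{l+1})\in U_l\otimes\mathbb R^{r_l-1}$. For $u,u'\in U_l$, let $u\wedge u'\in\mathfrak{so}(q)$ be the map $v\mapsto q(u,v)u'-q(u',v)u$. Define

$$u_l(x)=(0,\phi_{l+1}(x)),\qquad u'_l(x)=(\phi_l(x),0),\qquad\Lambda_l(x)=u'_l(x)\wedge u_l(x).$$

Let $\mathfrak k_l$ be the Lie algebra generated by all $\Lambda_l(x)$. For $w\in B^*$, put

$$\mathfrak s_l(w)=\{A\in\mathfrak k_l:A\omega_l=0\},\qquad N_l(w)=\{u\in U_l:q(u,\omega_l)=0\}.$$

**Lemma 10.** *For $w,w'\in B^*$ there are $q$-isometries $g_l$ of $U_l$ that normalize $\mathfrak k_l$ and map $\omega_l(w)$ to $\omega_l(w')$, with the following property. The linear map $z_l\mapsto g_lz_l$, $C_l\mapsto C_l$ carries the observable polynomials and reachable fields at $w$ onto those at $w'$. Moreover, $g_l\to\mathrm{id}$ as $w\to w'$.*

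### 4.2 Chains

For $u=(\alpha,\beta)\in U_l$, let $z_l[u]=a_l[\alpha]-b_{l+1}[\beta]$ be the contraction of $z_l$ with $u$ under $q$. A *chain* between levels $j\ge i$ is a tuple

$$\gamma=(u,\varphi_j,\dots,\varphi_{i+1},u'),\qquad u\in U_j,\quad\varphi_l\in V_l,\quad u'\in U_i.$$

Its *length* is $j-i$. With $M=C_j[\varphi_j]\cdots C_{i+1}[\varphi_{i+1}]$, define

$$F_\gamma=z_j[u]^\top M\,z_i[u'].$$

Define also a vector field $Y_\gamma$ on $\mathcal Y$ by

$$\dot z_j=-u\otimes Mz_i[u'],\qquad\dot z_i=u'\otimes M^\top z_j[u],\qquad\dot C=\nabla_CF_\gamma.$$

All other components are zero. If $i=j$, then $M$ is the identity and the first two expressions are added.

The chain is *forward* if $u=(0,\beta)$ and $u'=(\alpha,0)$. In that case $Y_\gamma=\nabla F_\gamma$. The chain is *available at $w$* if $F_\gamma$ is observable and $Y_\gamma$ is reachable at $w$. Both $F_\gamma$ and $Y_\gamma$ are linear in each entry of $\gamma$. Under Lemma 10, an available chain at $w$ becomes the available chain $(g_ju,\varphi_j,\dots,\varphi_{i+1},g_iu')$ at $w'$, with the same inner entries.

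For $A\in\mathfrak{so}(q)$ at level $l$, let $Y_A$ be the linear field $\dot z_l=Az_l$. For chains of length zero, $Y_{(u,u')}=Y_{u\wedge u'}$.

**Lemma 11.**

*a) Let $\gamma$ have positive length, let $A$ act at the level of one of its ends, and let $A\gamma$ be obtained by applying $A$ to that end. Then $Y_AF_\gamma=-F_{A\gamma}$ and $[Y_A,Y_\gamma]=-Y_{A\gamma}$.*

*b) Let $j>l>i$. Let $\gamma=(u,\dots,p)$ join levels $j$ and $l$, and let $\gamma'=(p',\dots,u')$ join levels $l$ and $i$. Let $\gamma\gamma'$ be their concatenation with $p,p'$ deleted. Then*
$$Y_\gamma F_{\gamma'}=q(p,p')F_{\gamma\gamma'},\qquad[Y_\gamma,Y_{\gamma'}]=q(p,p')Y_{\gamma\gamma'}.$$

*c) Let $\gamma=(u,\varphi,p)$ and $\gamma'=(u',\varphi,p')$ join levels $l$ and $l-1$, with $\|\varphi\|=1$ and $q(u,u')=q(p,p')=0$. Then*
$$Y_\gamma F_{\gamma'}=F_{(u,u')}F_{(p,p')},\qquad[Y_\gamma,Y_{\gamma'}]=F_{(u,u')}Y_{(p,p')}-F_{(p,p')}Y_{(u,u')}.$$

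Common roots of the dominant filters supply the first available chains.

**Lemma 12.** *Let $w\in B^*$ and $x\in\mathbb R$, and suppose that $w_i(x)=0$ for exactly two layers $i$.*

*a) If these are $l$ and $l+1$, then $(u_l(x),u_l'(x))$ is available at $w$.*

*b) If these are $l-1$ and $l+1$, then $(u_l(x),\phi_l(x),u'_{l-1}(x))$ is available at $w$.*

The next two lemmas let us vary the ends of these chains.

**Lemma 13.** *Let $w\in B^*$.*

*a) If $w_l(0)=w_{l+1}(0)=0$, then $\Lambda_l(0)$ generates $\mathfrak s_l(w)$ as an ideal.*

*b) Suppose that exactly one of $w_l(x),w_{l+1}(x)$ vanishes. Let $u$ be the one of $u_l(x),u_l'(x)$ that lies in $N_l(w)$. Then every $\mathfrak s_l(w)$-stable subspace containing $u$ contains $N_l(w)$.*

**Lemma 14.** *For all $w\in B^*$ and $A\in\mathfrak s_l(w)$, the field $Y_A$ is reachable at $w$. Moreover, the chains $\gamma^0_l=(u_l(0),u_l'(0))$ are available at $w^*$.*

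**Proposition 15.** *For every $w\in B^*$ and all levels $j>i$, every chain with ends in $N_j(w)$ and $N_i(w)$ is available at $w$.*

### 4.3 The lower bound

The available chains provide the $d(r)-m$ dimensions that the dominant channel does not account for.

**Proposition 16.** *Every connected component of $\mathcal T_r$ contains $T(\theta)$ for some balanced minimal $\theta$ with $\rho(\theta)\ge d(r)$.*

*Proof of Theorem 4.* By the first step in the proof of Proposition 3, we may assume $c=r$. That proof also shows that the balanced minimal parameters form an analytic manifold $\mathcal B$, and that $T:\mathcal B\to\mathcal T_r$ is a surjective submersion whose fibers are the $\mathrm O$-orbits.

The images of the components of $\mathcal B$ are therefore open, connected, and pairwise equal or disjoint. So they are the components of $\mathcal T_r$. By Proposition 16 and $\mathrm O$-invariance, every component of $\mathcal B$ meets $\{\rho\ge d(r)\}$. By Observation 8a and analyticity, the complement of this set in $\mathcal B$ is closed and null. It is $\mathrm O$-invariant, so its image in $\mathcal T_r$ is closed and null too. Outside this image, Propositions 7 and 3 give $d(r)\le\rho(\theta)\le\operatorname{sd}(\theta)\le d(r)$. ∎

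## 5 CONCLUSION

We determined the smallest exact description of gradient flow on generic balanced linear convolutional networks with several channels. It is a Riemannian gradient flow on a tensor train manifold. Overlapping filters can shrink the function space exponentially, but they remove no variable from the dynamics.

Our results leave open the case of inner layers with one or two taps, and the exact state dimension for unbalanced initializations. They also do not exclude small approximate descriptions, or small descriptions of the limit of training.

---

# Supplementary Material

## A PROOFS AND EXAMPLES

### A.1 Proofs and Example of Section 2

#### A.1.1 Proof of Proposition 3

*Reduction to $c=r$.* Let $\theta\ne0$ be balanced. Taking traces in (3) shows that all layers have the same nonzero norm. Let $I_l$ be the image of

$$Q_l=\sum_eW_{l,e}W_{l,e}^\top=\sum_eW_{l+1,e}^\top W_{l+1,e}.$$

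Every $W_{l,e}$ maps into $I_l$, and every $W_{l+1,e}$ vanishes on $I_l^\perp$. So, up to $\mathrm O$, the parameter $\theta$ is a network of widths $\dim I_l$ padded with zeros. This smaller network is minimal because $Q_l$ is invertible on $I_l$. Hence its widths equal the rank of $T(\theta)$.

The padded networks form the fixed space of a subgroup of $\mathrm O$, which is invariant under (2). We may therefore assume $c=r$. Since the invariance holds in both time directions, a balanced minimal trajectory stays minimal.

*Existence.* Let $\theta$ be minimal. Let $R_l$ have the columns $W_{l,e_l}\cdots W_{1,e_1}$, and let $L_l$ have the rows $W_{H,e_H}\cdots W_{l+1,e_{l+1}}$. Both have rank $r_l$. A bound on $\|g\cdot\theta\|$ bounds $g_lR_l$ and $L_lg_l^{-1}$, hence also $g_l$ and $g_l^{-1}$. So the norm attains its minimum on the orbit. By (4), a minimizer is balanced.

*Uniqueness.* Suppose that $\theta$ and $g\cdot\theta$ are balanced. Write $g=o\exp(S)$ with $o\in\mathrm O$ and $S$ symmetric. The function $t\mapsto\|\exp(tS)\cdot\theta\|^2$ has derivative zero at $t=0$ and $t=1$. Its second derivative is $4\|S\cdot\exp(tS)\cdot\theta\|^2$. Thus $S\cdot\theta=0$, and $S=0$ because the action is free.

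*The metric.* By (4) and freeness, $\Delta$ is a submersion at minimal parameters. So the balanced minimal parameters form an analytic manifold $\mathcal B$. Its normal space $\{S\cdot\theta:S\text{ symmetric}\}$ lies in $\ker d_\theta T$, so $T|_{\mathcal B}$ is a submersion onto $\mathcal T_r$.

The operator $d_\theta T(d_\theta T)^\top$ is $\mathrm O$-invariant and positive definite on the tangent space of $\mathcal T_r$. Its inverse on that space therefore defines a smooth metric on $\mathcal T_r$. By the chain rule, $\dot T=-d_\theta T(d_\theta T)^\top\nabla(\ell\circ\Pi)(T)$, which is the Riemannian gradient flow. The metric depends neither on $\ell$ nor on the initialization, so we obtain realizations of both kinds. ∎

#### A.1.2 Proofs of Corollaries 5 and 6 and Example

*Proof of Corollary 5.* Proposition 16 gives a balanced $\theta$ with $\rho(\theta)\ge d(r)$. Padding with zeros does not change $\rho$. Part a) now follows from Observation 8a and Proposition 7.

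For b), recall that $\Delta$ is a submersion at $\theta$. Given a tuple $\Delta'$ and a small $\varepsilon>0$, there is thus a $\theta'$ near $\theta$ with $\Delta(\theta')=\varepsilon^2\Delta'$ and $\rho(\theta')\ge d(r)$. Take $\theta'/\varepsilon$.

In c), the tuple $r$ is admissible, and $\mathcal T_r$ consists of the tensors for which all the matrices defining the rank have full rank. This set is open, so $d(r)=n_1\cdots n_H$. ∎

*Proof of Corollary 6.* Along (2) we have $\frac d{dt}K^{(i)}=-K^{(i+1)}(\,\cdot\,,\dots,\cdot\,,\nabla\ell)$. Closure at order $p$ therefore gives a realization with state $(K^{(1)},\dots,K^{(p)})$. Its dimension is $\sum_{i=1}^p(\dim\mathcal V)^i\le2(\dim\mathcal V)^p$. Apply Theorem 4 and Corollary 5c. ∎

**Example 17.** Let $H=2$, $E_1=E_2=\{0,1,2\}$ and $c_1=r_1=2$. Put $Q=\sum_eW_{1,e}W_{2,e}$. The matrix

$$X_\lambda Q=\sum_{e,e'}\lambda_{e+e'}\big(W_{2,e'}^\top W_{2,e}+W_{1,e}W_{1,e'}^\top\big)$$

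is symmetric, so $Q-Q^\top$ is conserved. The $\mathrm O$-invariant function $\|Q-Q^\top\|^2$ descends from $\mathcal B$ to a smooth function on $\mathcal T_r$ that is positively homogeneous of degree two. Its nonzero level sets are thus invariant hypersurfaces. It is nonzero at the balanced network $W_1(x)=(1,x)^\top$, $W_2(x)=(-x,1)$. Hence $\operatorname{sd}\le d(r)-1$ on a nonempty open set of balanced initializations. ◇

### A.2 Proof of Section 3

#### A.2.1 Proof of Proposition 7

Suppose that fields $X_i$ on $\Theta$ and $Z_i$ on $\mathcal N$ satisfy

$$X_{i_1}\cdots X_{i_p}\mu(\theta_0)=Z_{i_1}\cdots Z_{i_p}\nu(\zeta_0)\quad\text{for all words }i_1,\dots,i_p, \tag{7}$$

and that the real span of the $X_i$ contains every $X_\lambda$. Consider the matrix whose entries are iterated brackets applied to iterated derivatives of the output, evaluated at the initial point. By (7), it is the same for both systems. On $\Theta$ its rank is at least $\rho(\theta_0)$. On $\mathcal N$ it factors through $T_{\zeta_0}\mathcal N$. So it suffices to establish (7).

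*Batch realizations.* Let the $X_i$ be the negative gradients of the square losses. Applying $\partial_{t_1}\cdots\partial_{t_p}$ at zero to the defining identity gives (7). The losses of the single samples $(\mathbf x,\mathbf y)$ and $(\mathbf x,0)$ differ by a constant and by $-2\langle\mathbf y,\text{output on }\mathbf x\rangle$. These linear functionals of the filter span $\mathcal V^*$, which gives the condition on the span.

*Realizations.* If $K_{\theta_0}=0$, all fields in $\mathfrak g$ vanish at $\theta_0$ and there is nothing to prove. Otherwise, let $\lambda(t)$ be a polynomial curve in $\mathcal V$ with $K_{\theta_0}\lambda(0)\ne0$. Solve $\dot\theta=X_{\lambda(t)}(\theta)$ from $\theta_0$, and put $v(t)=\mu(\theta(t))$.

As in Tao (2026), we turn this control into a loss. Since $\dot v(0)\ne0$, there is a smooth function $\tau$ near $v(0)$ with $\tau(v(t))=t$. Near $v(0)$, set

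$$\ell(v')=-\int_0^{\tau(v')}\langle\lambda(s),\dot v(s)\rangle\,ds-\big\langle\lambda(\tau(v')),\,v'-v(\tau(v'))\big\rangle,$$

and extend by a cutoff. Then $\nabla\ell(v(t))=-\lambda(t)$, so $\theta(t)$ is the gradient flow of $\ell$ for small $t$. The solution of (5) therefore has $\nu(\zeta(t))=v(t)$, and it solves $\dot\zeta=Z_{\lambda(t)}(\zeta)$.

Use coordinates $\lambda_i$ on $\mathcal V$, with corresponding fields $X_i$ and $Z_i$. Repeated integration shows that the formal Taylor series of $v(t)$ is

$$\sum_{p\ge0}\ \sum_{i_1,\dots,i_p}X_{i_1}\cdots X_{i_p}\mu(\theta_0)\int_{0\le s_1\le\dots\le s_p\le t}\lambda_{i_1}(s_1)\cdots\lambda_{i_p}(s_p)\,ds.$$

It equals the analogous series for $Z$ and $\nu$. Rescaling $\lambda$ shows that the two series agree separately for each $p$. For fixed $p$, both sides are polynomials in $t$, so they agree for all $t$. By approximation in $L^1$, they also agree for piecewise constant $\lambda$. Let $\lambda$ run through the basis vectors $i_1,\dots,i_p$ for times $t_1,\dots,t_p$. Comparing the coefficients of $t_1\cdots t_p$ gives (7). ∎

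### A.3 Proofs of Section 4

#### A.3.1 Proof of Lemma 9

Call $w\in B$ *coprime* if its filters are pairwise coprime and $\deg w_l=\max E_l$ for all $l$. Such points are dense in $B$: perturb the leading and constant coefficients, and renormalize.

Let $w$ be coprime, and suppose that $\sum_l\dot w_l\prod_{i\ne l}w_i=0$. Then $w_l$ divides $\dot w_l$. So $\dot w_l=\sigma_lw_l$ with $\sum_l\sigma_l=0$, and $\dot w$ is normal to $B$. Thus $d_w\mu$ is injective on $T_wB$, and $\rho(w)\ge\operatorname{rank}K_w\ge m$. Since $\mathfrak g$ is tangent to $B$, we get $\rho(w)=m$.

Let $e_l$ be the least positive element of $E_l$. Choose unit filters $w_l^*=x^{e_l}p_l$ of degree $\max E_l$, with $p_l(0)\ne0$ and the $p_l$ pairwise coprime. The $p_l$ are nonconstant because $n_l\ge3$. So no two of the $w_l^*$ are proportional, and for a suitable $\xi\in\mathbb R$ the numbers $\kappa_l=w_l^*(\xi)p_l(0)$ are nonzero and distinct.

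Let $w^t$ be the trajectory of $X_\xi$ from $w^*$, and put $\pi=\prod_iw_i^*(\xi)$. The constant coefficient of $w^t_l$ is $t\pi/w_l^*(\xi)+O(t^2)$. Suppose that $w_i^t$ and $w_j^t$, with $i\ne j$, have a common complex root $x_t$ along a sequence of nonzero $t\to0$. The roots are bounded, and $0$ is the only common root at $t=0$. So $x_t\to0$, and therefore

$$x_t^{e_l}=-\frac{t\pi}{\kappa_l}(1+o(1))\qquad\text{for }l=i,j.$$

This forces $e_i=e_j$ and then $\kappa_i=\kappa_j$, a contradiction. Hence $w^t$ is coprime for small $t\ne0$. Observation 8b gives $\rho(w^*)=m$. ∎

#### A.3.2 Proof of Lemma 10

We first record three facts that are also used later.

*Projection to the slices.* Inverting $(\Xi_ih_j)$ gives fields $\hat\Xi_i\in\hat{\mathfrak g}$ with $\hat\Xi_ih_j=\delta_{ij}$. The sign flips preserve each slice near its base point, and every coordinate of $y$ is negated by one of them. So a function invariant under the flips has no linear term on $S_w$. This applies to the elements of $\mathcal A$ and to the coordinates $w_{l,e}$.

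Let $Y\in\hat{\mathfrak g}$ vanish at $w$. Then $Yh_i=O(|y|^2)$ on $S_w$, while $\hat\Xi_iy=O(|y|)$. Hence

$$Y^{\mathfrak v}:=Y-\sum_i(Yh_i)\hat\Xi_i\in\mathfrak v\quad\text{satisfies}\quad Y^{\mathfrak v}y=Yy+O(|y|^3)\ \text{ on }S_w. \tag{8}$$

*Expansion of $f_x$.* Abbreviate $a_l(x)=a_l[\phi_l(x)]$, and similarly for $b_l$ and $C_l$. Multiplying out (1) writes $f_x$ as a sum of terms with one factor per layer. The factors other than the $w_l(x)$ occur in *runs*

$$b_{j+1}(x)^\top C_j(x)\cdots C_{i+1}(x)\,a_i(x),\qquad j\ge i,$$

each covering at least two consecutive layers. With $P_l=\prod_{i\ne l,l+1}w_i$, it follows that

$$f_x=\prod_lw_l(x)+\sum_lP_l(x)\,b_{l+1}(x)^\top a_l(x)+O(|y|^3).$$

*Linearization along $B^*$.* For each $Y\in\hat{\mathfrak g}$ there are analytic maps $A_l^Y:B^*\to\mathfrak k_l$ with

$$Y\omega_l=A_l^Y\omega_l\ \text{ on }B^*,\qquad Yz_l=A_l^Yz_l+O(|y|^2),\qquad YC_l=O(|y|^2). \tag{9}$$

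For $Y=X_x$, the expansion gives this with $A_l^Y=P_l(x)\Lambda_l(x)$. The property is preserved under $\mathcal A$-linear combinations. It is also preserved under brackets, with

$$A_l^{[Y,Y']}=[A_l^{Y'},A_l^Y]+YA_l^{Y'}-Y'A_l^Y. \tag{10}$$

*Transport.* Let $\Xi=\sum_i(h_i(w')-h_i(w))\hat\Xi_i$, with flow $\Psi_t$. The trajectory of $w$ is a segment in the coordinates $h$. So $\Psi_t$ is defined near $w$ for $t\in[0,1]$, and $\Psi_1$ maps the germ of $S_w$ to that of $S_{w'}$.

By (9), the linear part of this map fixes $C$ and acts on $z_l$ by $g_l=g_l(1)$, where

$$\dot g_l(t)=A_l^\Xi(\Psi_tw)\,g_l(t),\qquad g_l(0)=\mathrm{id}.$$

Thus $g_l$ lies in the connected group with Lie algebra $\mathfrak k_l$, and it tends to the identity as $w\to w'$. The first equation of (9) gives $g_l\omega_l(w)=\omega_l(w')$.

Let $f\in\mathcal A$. The Taylor polynomial of order $p$ of $(f\circ\Psi_t)|_{S_w}$ at $y=0$ is analytic in $t$. Its derivatives at $t=0$ are the Taylor polynomials of $\Xi^jf\in\mathcal A$. So it stays in the finite-dimensional space of Taylor polynomials of elements of $\mathcal A$ on $S_w$. At $t=1$, this says that every observable polynomial at $w'$ pulls back to an observable polynomial at $w$.

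The same argument applies to $\Psi_t^*Y$ for $Y\in\mathfrak v$, because $[\Xi,\mathfrak v]\subseteq\mathfrak v$. The reversed flow gives the opposite inclusions. ∎

#### A.3.3 Proof of Lemma 11

The components of $[Y,Y']$ are $Y$ applied to the components of $Y'$, minus $Y'$ applied to the components of $Y$.

a) Let $u$ be the end in question, at level $l$. We have $Y_Az_l[u]=-z_l[Au]$. This accounts for $F_\gamma$ and for all components of $Y_\gamma$ other than $\dot z_l$, since they are linear in $z_l[u]$. The component $\dot z_l$ has the form $\pm u\otimes\eta$, with $\eta$ independent of $z_l$. It contributes $\mp Au\otimes\eta$ to the bracket.

b) Write $F_\gamma=\xi^\top z_l[p]$ and $F_{\gamma'}=z_l[p']^\top\eta$, so that $F_{\gamma\gamma'}=\xi^\top\eta$. The only variable shared by the two chains is $z_l$, and

$$Y_\gamma z_l[p']=q(p,p')\,\xi,\qquad Y_{\gamma'}z_l[p]=-q(p,p')\,\eta.$$

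The first identity follows. The $z_l$-components of the two fields are $p\otimes\xi$ and $-p'\otimes\eta$, and each is annihilated by the other field. Replacing $z_l[p']$ by $\xi$ in the other components of $Y_{\gamma'}$, and $z_l[p]$ by $\eta$ in those of $Y_\gamma$, gives exactly the components of $Y_{\gamma\gamma'}$.

c) The field $Y_\gamma$ annihilates $z_l[u']$ and $z_{l-1}[p']$, and $Y_\gamma C_l[\varphi]=z_l[u]\,z_{l-1}[p]^\top$. The same holds with the two chains exchanged. This gives the first identity and shows that the bracket has no $C$-component. Its other components are

$$\dot z_l=F_{(p,p')}\big(u\otimes z_l[u']-u'\otimes z_l[u]\big),$$

$$\dot z_{l-1}=F_{(u,u')}\big(p'\otimes z_{l-1}[p]-p\otimes z_{l-1}[p']\big),$$

as claimed. ∎

#### A.3.4 Proof of Lemma 12

On $S_w$, the two vanishing values $w_i(x)$ are $O(|y|^2)$. In the expansion of $f_x$, give these two factors weight 2, the other $w_i(x)$ weight 0, and each factor in a run weight 1. A term of weight $p$ is $O(|y|^p)$ on $S_w$, and its gradient with respect to $y$ is $O(|y|^{p-1})$.

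In case a), the only term of weight at most 2 has the single run $b_{l+1}(x)^\top a_l(x)$.

In case b), a term containing $w_{l-1}(x)$ or $w_{l+1}(x)$ contains either both of them, or one of them and a run. Its weight is at least 4. A term with two runs also has weight at least 4. So the only term of weight at most 3 has the single run $b_{l+1}(x)^\top C_l(x)a_{l-1}(x)$.

In both cases, let $\gamma$ be the stated chain, and let $\kappa\ne0$ be the product of the nonvanishing values $w_i(x)$. On $S_w$, the leading term of $f_x$ is $-\kappa F_\gamma$. The leading term of $X_xy$ is $-\kappa\nabla F_\gamma=-\kappa Y_\gamma$, which has degree at most 2. Finally, $X_x(w)=0$ because two filters vanish at $x$. So (8) shows that $Y_\gamma$ is reachable. ∎

#### A.3.5 Proof of Lemma 13

We abbreviate $U=U_l$, $N=N_l(w)$ and $\mathfrak s=\mathfrak s_l(w)$. For $A\in\mathfrak{so}(q)$ we have $[A,u\wedge u']=Au\wedge u'+u\wedge Au'$. In particular,

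$$[u\wedge u',u\wedge u'']=q(u,u)\,u'\wedge u''\quad\text{for pairwise $q$-orthogonal }u,u',u''. \tag{11}$$

Let $\alpha_e$ ($e\in E_l$) and $\beta_e$ ($e\in E_{l+1}$) be the standard basis of $U$. Set these vectors to zero for other $e$. The algebra $\mathfrak k_l$ contains the coefficient $\sum_{i+j=e}\alpha_i\wedge\beta_j$ of $x^e$ in $\Lambda_l(x)$. The map $\Lambda_l(0)=\alpha_0\wedge\beta_0$ swaps $\alpha_0$ and $\beta_0$, and annihilates the other basis vectors. Bracketing twice with it gives

$$\Gamma_e:=\alpha_e\wedge\beta_0+\alpha_0\wedge\beta_e\in\mathfrak k_l\qquad(e>0).$$

**Case 1: $E_l\ne E_{l+1}$.** By symmetry, assume that some $e$ lies in $E_l\setminus E_{l+1}$. Then $\Gamma_e=\alpha_e\wedge\beta_0$, and $[\Gamma_e,[\Gamma_e,\Gamma_i]]=\alpha_i\wedge\beta_0$ for $i\ne0,e$. So $\mathfrak k_l$ contains all $\alpha_i\wedge\beta_0$ and all $\alpha_0\wedge\beta_j$. These pairs form a connected graph on the basis, so (11) gives $\mathfrak k_l=\bigwedge^2U$. Hence $\mathfrak s=\bigwedge^2N$.

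For a), extend $\alpha_0,\beta_0$ to a $q$-orthogonal basis of $N$. By (11) with $u=\beta_0$, the ideal contains $\alpha_0\wedge v$ for every basis vector $v$. By (11) with $u=\alpha_0$, it then contains every $v\wedge v'$.

For b), note that $q(u,u)\ne0$, and that $(u\wedge v)u=q(u,u)v$ for all $v\in N$ with $q(u,v)=0$. These $v$ together with $u$ span $N$.

**Case 2: $E_l=E_{l+1}$.** Put $V=V_l$ and $n=n_l\ge3$. Identify $U$ with $V\oplus V^*$ via $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)$. Let $M\in\mathfrak{gl}(V)$ act as $(M,-M^\top)$. Then $\Lambda_l(x)$ is the action of $\phi_l(x)\phi_l(x)^\top$. In terms of matrix units, $\Lambda_l(0)=\mathsf E_{00}$ and $\Gamma_e=\mathsf E_{e0}+\mathsf E_{0e}$ for $0\ne e\in E_l$. These generate $\mathfrak{gl}(V)$, so $\mathfrak k_l=\mathfrak{gl}(V)$.

The vectors $w_l\pm w_{l+1}$ are nonzero and orthogonal. Choose an orthogonal basis $v_1,\dots,v_n$ of $V$, with dual basis $v_i^*$, such that $v_1=w_l+w_{l+1}$ and $v_n^*=w_l-w_{l+1}$. Then $\mathfrak s$ is spanned by the maps $M_{ij}=v_i\otimes v_j^*$ with $i\ne n$ and $j\ne1$.

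For a), we may take $v_2=\phi_l(0)$, so that $\Lambda_l(0)=M_{22}$. For $i\ne2,n$ and $j\ne1,2$, we have

$$[M_{22},M_{2j}]=M_{2j},\qquad[M_{i2},M_{22}]=M_{i2},\qquad[M_{i2},M_{2j}]=M_{ij}-\delta_{ij}M_{22}.$$

So the ideal is all of $\mathfrak s$.

For b), write $u=(u^+,u^-)$. Then $t:=v_n^*(u^+)=w_l(x)-w_{l+1}(x)$ is nonzero, and $u^-(v_1)=-t$ because $u\in N$. For $1<i<n$,

$$M_{ii}M_{in}u=(tv_i,0),\qquad M_{ii}M_{1i}u=(0,-tv_i^*),$$

where the maps act successively on $U$. Moreover, $M_{12}(v_2,0)=(v_1,0)$ and $M_{2n}(0,v_2^*)=(0,-v_n^*)$. These $2n-2$ vectors and $u$ are linearly independent elements of $N$, and $\dim N=2n-1$. ∎

#### A.3.6 Proof of Lemma 14

Fix $l$. We first prove a weaker claim: *for every $w\in B^*$ and $A\in\mathfrak s_l(w)$, some field $\sum_iY_{A_i}$, with $A_i\in\mathfrak k_i$ and $A_l=A$, is reachable at $w$.* By Lemma 10, we may assume that $w$ is coprime.

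Let $Y$ be an iterated bracket of $X_{x_1},\dots,X_{x_p}$. By (10), $A_l^Y(w)$ equals $\pm P_l(x_1)\cdots P_l(x_p)$ times the same bracket of the $\Lambda_l(x_i)$, plus a combination of shorter brackets. The $\Lambda_l(x)$ with $P_l(x)\ne0$ have the same span as all the $\Lambda_l(x)$. By induction on $p$, the map $Y\mapsto A_l^Y(w)$ from $\mathfrak g$ to $\mathfrak k_l$ is therefore surjective.

Choose $Y$ with $A_l^Y(w)=A$, and write $Y(w)=(\dot w_1,\dots,\dot w_H)$. By (9), $\dot w_l=\dot w_{l+1}=0$. Tangency to $B$ then gives $\dot w_i\perp w_i$ for all $i$. For each $i\ne l,l+1$, choose $\lambda\in\mathcal V$ orthogonal to all multiples of $w_i$ in $\mathcal V$, and such that

$$\Big\langle\lambda,\ \alpha\prod_{j\ne i}w_j\Big\rangle=\langle\dot w_i,\alpha\rangle\qquad\text{for all }\alpha\in V_i.$$

These requirements are consistent, because $\alpha\prod_{j\ne i}w_j$ is a multiple of $w_i$ only if $\alpha\in\mathbb Rw_i$.

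The vector $X_\lambda(w)$ has component $\dot w_i$ in layer $i$ and vanishes elsewhere. The coefficients of $A_l^{X_\lambda}(w)$ are the numbers $\langle\lambda,x^{e+e'}P_l\rangle$ with $e\in E_l$ and $e'\in E_{l+1}$. They vanish since $w_i$ divides $P_l$. Subtracting these fields from $Y$, we arrange that $Y(w)=0$ and still $A_l^Y(w)=A$. The claim follows from (8) and (9).

Now choose $w\in B^*$ with $w_i(0)=0$ exactly for $i=l,l+1$. Such points exist arbitrarily close to $w^*$: perturb the other constant coefficients and renormalize. By Lemma 12a, $\gamma_l^0$ is available at $w$. In particular, $Y_{\Lambda_l(0)}$ is reachable there.

Linear fields at different levels commute. So, by the claim, the $A\in\mathfrak s_l(w)$ for which $Y_A$ is reachable form an ideal. By Lemma 13a, this ideal is all of $\mathfrak s_l(w)$. Lemma 10 extends the conclusion to every point of $B^*$.

Finally, transport $\gamma_l^0$ from $w$ to $w^*$ and let $w\to w^*$. The transported chains are available at $w^*$ and converge to $\gamma_l^0$. Finite-dimensional subspaces are closed, so $\gamma_l^0$ is available at $w^*$. ∎

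#### A.3.7 Proof of Proposition 15

Fix $2\le l\le H-1$ and $x$ close to $0$. Changing the constant coefficients of $w^*$ slightly and renormalizing gives a point $w\in B^*$ with $w_i(x)=0$ exactly for $i=l\pm1$. By Lemma 12b, the chain $(u_l(x),\phi_l(x),u'_{l-1}(x))$ is available at $w$.

Fix all entries of such a chain except one end. By Lemmas 11a and 14, the values of that end for which the chain is available form a subspace stable under $\mathfrak s_l(w)$ or $\mathfrak s_{l-1}(w)$, respectively. Apply Lemma 13b to one end and then to the other. We find that $(u,\phi_l(x),u')$ is available at $w$ for all $u\in N_l(w)$ and $u'\in N_{l-1}(w)$.

By Lemma 10, the same statement holds, with the same $x$, at every point of $B^*$. The vectors $\phi_l(x)$ with $x$ near $0$ span $V_l$. This proves the proposition for length one.

Each $N_l(w)$ is a hyperplane in a nondegenerate space of dimension at least six, so it contains vectors $p,p'$ with $q(p,p')\ne0$. Lemma 11b now gives all greater lengths by induction. ∎

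#### A.3.8 Proof of Proposition 16

Let $\mathcal Y^\perp\subset\mathcal Y$ be defined by $a_l[w_l^*]=0$ and $b_{l+1}[w_{l+1}^*]=0$ for all levels $l$. The subgroup $G'=\prod_l\mathrm{GL}_{r_l-1}$ of $G$ fixes $w$ and preserves $\mathcal Y^\perp$. We pick a direction $y_0\in\mathcal Y^\perp$, count the independent leading terms there, and approach $w^*$ through balanced networks in that direction.

**Step 1: choice of the direction.** Non-square matrices of deficient rank have codimension at least two. Each layer has at most one square unfolding. So the components of the set of minimal parameters are determined by the signs of the determinants of the square unfoldings.

Use an orthonormal basis of each $V_l$ that starts with $w_l^*$. For $y\in\mathcal Y^\perp$, the side-by-side unfolding of $(w^*,y)$ then has first column $(1,0,\dots,0)^\top$, and the stacked unfolding has first row $(1,0,\dots,0)$. Deleting the first row and column leaves a *reduced unfolding*, whose entries are distinct coordinates of $\mathcal Y^\perp$. An unfolding has full rank exactly when its reduced unfolding does, and in the square case their determinants agree.

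Different layers involve different coordinates. So every sign pattern occurs for minimal $(w^*,y)$, with $y$ in a nonempty open subset of $\mathcal Y^\perp$. We can therefore choose $y\in\mathcal Y^\perp$ such that $(w^*,y)$ is minimal, its tensor lies in the given component of $\mathcal T_r$, and

$$F_{\gamma_l^0}(y)=-b_{l+1,0}^\top a_{l,0}\ne0\quad\text{for all levels }l. \tag{12}$$

The last condition is generic on $\mathcal Y^\perp$, because $r_l\ge2$ and all $w_l^*(0)=0$.

Let $\alpha$ and $\beta$ run through bases of $(w_l^*)^\perp$ and $(w_{l+1}^*)^\perp$. Define matrices recursively as follows.

- $R_l$ places the vectors $a_l[\alpha]$ and the blocks $C_{l,e}R_{l-1}$ side by side.
- $L_l$ stacks the rows $b_{l+1}[\beta]^\top$ and the blocks $L_{l+1}C_{l+1,e}$.

The blocks are absent in $R_1$ and $L_{H-1}$. Since the reduced unfoldings have full rank, induction shows that $R_l$ and $L_l$ have rank $r_l-1$. Under $G'$ they become $g_lR_l$ and $L_lg_l^{-1}$.

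As in A.1.1, the norm therefore has a minimizer $y_0$ on the orbit $G'\cdot y$. By (4), the lower right blocks $\Delta_l^{22}$, which depend only on $y$, vanish at $y_0$. Minimality, the tensor and (12) are unchanged.

**Step 2: counting.** Let $\mathcal G$ be the span of the vectors $\nabla F_\gamma(y_0)=Y_\gamma(y_0)$, where $\gamma$ runs through the forward chains with ends in the spaces $N_l(w^*)$, including those of length zero. We claim that

$$s:=\dim\mathcal G\ \ge\ \dim\mathcal Y^\perp-\sum_l(r_l-1)^2. \tag{13}$$

Let $\dot y\in\mathcal Y^\perp$ be orthogonal to $\mathcal G$. Every entry of $L_lR_l$ equals $-F_\gamma$ for one of these chains, so $\dot L_lR_l+L_l\dot R_l=0$. Since $L_l$ is injective and $R_l$ is surjective, there are matrices $S_l$ with $\dot R_l=S_lR_l$ and $\dot L_l=-L_lS_l$. Reading off blocks, and using that $R_{l-1}$ is surjective, gives

$$\dot a_{l,e}=S_la_{l,e},\qquad\dot b_{l+1,e}^\top=-b_{l+1,e}^\top S_l,\qquad\dot C_{l,e}=S_lC_{l,e}-C_{l,e}S_{l-1}.$$

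So $\dot y$ is determined by the $S_l$, which proves (13). We have

$$\dim\mathcal Y^\perp=\dim\Theta-\sum_{l=1}^Hn_l-2\sum_{l=1}^{H-1}(r_l-1).$$

Together with (6), this gives

$$m+s\ \ge\ \dim\Theta-\sum_{l=1}^{H-1}\big(1+2(r_l-1)+(r_l-1)^2\big)=d(r).$$

**Step 3: pairing the leading terms.** We show that $\mathcal G$ lies in the span of the values at $y_0$ of the fields reachable at $w^*$, and also in the span of the gradients at $y_0$ of the polynomials observable at $w^*$.

For chains of positive length, this is Proposition 15. Let $\gamma$ be one of the forward chains of length zero. Since $H\ge3$, its level has an adjacent level $l'$. Put $\gamma^0=\gamma^0_{l'}$. The two ends of a forward chain of length zero are $q$-orthogonal. So Lemma 11c and Proposition 15 show that $F_\gamma F_{\gamma^0}$ is observable and that $F_\gamma Y_{\gamma^0}-F_{\gamma^0}Y_\gamma$ is reachable. The chain $\gamma^0$ is available by Lemma 14, and $F_{\gamma^0}(y_0)\ne0$ by (12). Hence $\nabla F_\gamma(y_0)$ and $Y_\gamma(y_0)$ lie in the respective spans.

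The Euclidean inner product is nondegenerate on $\mathcal G$. So there are reachable fields $Q_1,\dots,Q_s$ and observable polynomials $F_1,\dots,F_s$, all homogeneous, with $\det(Q_iF_j(y_0))\ne0$.

**Step 4: balanced networks near $w^*$.** Let $\sigma(y)=(w^*+O(|y|^2),y)$ be the point of $S_{w^*}$ with coordinates $y$. The entries $(\Delta_l)_{11}$ vanish there. The remaining blocks define

$$\Phi_\varepsilon(y)=\big(\varepsilon^{-1}\Delta_l^{21}(\sigma(\varepsilon y)),\ \varepsilon^{-2}\Delta_l^{22}(\sigma(\varepsilon y))\big)_l.$$

This map extends analytically to $\varepsilon=0$, with

$$\Phi_0(y)=\big(b_{l+1}[w_{l+1}^*]-a_l[w_l^*],\ \Delta_l^{22}(y)\big)_l.$$

We have $\Phi_0(y_0)=0$. The gradients of the entries of the first components are independent and orthogonal to $\mathcal Y^\perp$. For symmetric $S$, the gradient of $\langle S,\Delta^{22}\rangle$ at $y_0$ is $-2S\cdot y_0\in\mathcal Y^\perp$. It vanishes only if all $S_lR_l=0$, that is, only if $S=0$. So $\Phi_0$ is a submersion at $y_0$.

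The implicit function theorem gives $y_\varepsilon=y_0+O(\varepsilon)$ with $\Phi_\varepsilon(y_\varepsilon)=0$. The parameters $\theta_\varepsilon=\sigma(\varepsilon y_\varepsilon)$ are thus balanced.

In each side-by-side unfolding of $\theta_\varepsilon$, divide all rows but the first by $\varepsilon$. In each stacked unfolding, do the same with the columns. As $\varepsilon\downarrow0$, the result tends to the block diagonal matrix formed by $1$ and the reduced unfolding of $y_0$. So, for small $\varepsilon>0$, the parameter $\theta_\varepsilon$ is minimal and has the same determinant signs as $(w^*,y_0)$. Its tensor therefore lies in the given component of $\mathcal T_r$.

Finally, let $\tilde Q_i\in\mathfrak v$ and $\tilde F_j\in\mathcal A$ have the leading terms $Q_i$ and $F_j$ on $S_{w^*}$. Then

$$(\tilde Q_i\tilde F_j)(\theta_\varepsilon)=\varepsilon^{\deg Q_i+\deg F_j-1}\big(Q_iF_j(y_0)+O(\varepsilon)\big).$$

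This $s\times s$ matrix is invertible for small $\varepsilon>0$. Since $\hat\Xi_ih_j=\delta_{ij}$ and $\tilde Q_ih_j=0$, pairing the fields $\hat\Xi_i,\tilde Q_i$ with the functions $h_j,\tilde F_j$ gives an invertible block triangular matrix of size $m+s$. Hence $\rho(\theta_\varepsilon)\ge m+s\ge d(r)$. ∎
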